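\documentclass[final,10pt,journal,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rot}{Rot}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\round}[1]{\lceil #1\rfloor}
\newcommand{\GK}{\mathcal{G}_{\mathcal{K}}}
\newcommand{\GC}{\mathcal{G}_{\mathcal{C}}}

\title{Encrypted Implementation of Stabilizing Linear Controllers Using at Most One Extra State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that any linear time-invariant controller of order $n_c$ that stabilizes a linear time-invariant plant can run indefinitely over Paillier ciphertexts, without re-encryption, using periodic public coefficients and at most $n_c+1$ encrypted states. Under bounded disturbances, the encrypted loop always stays within $\varepsilon$ times the disturbance bound of the original loop. For a fixed plant and controller, plaintexts of $O(\log(1/\varepsilon))$ bits suffice. For a minimal controller, we also find the least order at which linear realizations with bounded integer coefficients attain every accuracy. It is $n_c$ if the product of the nonzero controller poles has modulus at least one, and $n_c+1$ otherwise. In contrast, periodically resetting the whole state leaves a worst-case error that no period or order removes.
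\end{abstract}

\section{Introduction}
A feedback loop closed through a cloud server exposes its measurements to that server. Homomorphic encryption removes this exposure, because the control law can be evaluated on ciphertexts~\cite{KF}. Paillier's scheme~\cite{Paillier} supports addition and multiplication by known integers, which is enough for static linear feedback. It does not support rounding. A dynamic controller multiplies its state by a non-integer matrix at every step, so its fixed-point representation keeps lengthening and eventually exceeds the plaintext space.

The known remedies fall into four groups; see also~\cite{SA}.
\begin{enumerate}
\item The ciphertexts can be refreshed. Kim, Shim, and Han~\cite{KSH} retain the order and, to any accuracy, the performance of the controller, but the plant must re-encrypt the control input and send it back. Bootstrapping~\cite{Kim16} avoids this link and requires fully homomorphic encryption.
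\item The controller can have a constant integer state matrix~\cite{Cheon}. Lee, Lee, and Kim~\cite{LLK} show that such controllers stabilize every minimal single-input single-output plant. At a higher order, they can also preserve a given reference-to-output map, although the response to disturbances generally changes.
\item The state can be reset to zero periodically. Murguia, Farokhi, and Shames~\cite[Theorems~1 and~4]{MFS} give matrix inequalities that suffice for stability of the resulting loop, and for convergence to a ball under quantization. Schlor and Allg\"ower~\cite{SA} add tests for quadratic performance.
\item The controller can be approximated. A stable controller can be replaced by a finite impulse response (FIR) filter~\cite{SNS}. Kim, Shim, Sandberg, and Johansson~\cite{KSSJ} use an FIR filter for the stable part of a general controller, and a time-varying integer realization for the anti-stable part.
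\end{enumerate}
The last work is the closest to ours. It attains arbitrary accuracy without refreshing any ciphertext. However, if the controller has a nonzero stable pole, the FIR filter, and hence the encrypted state, grows without bound as the error tends to zero.

We strengthen the stability theorem of~\cite{MFS} and remove this growth. Assuming only that the original loop is stable, we construct a periodic integer controller that is exponentially stabilizing and reproduces the whole closed-loop response to any accuracy. Its order does not depend on the accuracy. For a minimal controller of order $n_c$, this order is $n_c$ when the product of the nonzero poles has modulus at least one, and $n_c+1$ otherwise. We prove that no linear controller of smaller order with bounded integer coefficients, periodic or not, can be arbitrarily accurate. The same is true of every controller that periodically resets its whole state.

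As in~\cite{MFS}, the signals and the controller state are encrypted, while the coefficients are public. Our lower bound on the order concerns realizations over the integers. It does not cover schemes that are correct only modulo a particular key, such as those that pack several numbers into one plaintext.

Several ingredients have precedents. Moving poles to algebraic integers and using time-varying coordinates is the idea of~\cite{KSSJ} for anti-stable poles. We round the coefficients of one lifted characteristic polynomial, which lets unstable poles compensate for stable ones. Parallel copies of a filter, refreshed at different times, appear in~\cite{WS,Kim16}. We stagger the resets of single coordinates, so that one spare coordinate serves all stable poles. The lower bound combines the Hankel factorization of Ho and Kalman~\cite{HK} with a robust, time-varying version of the fact that a Schur stable integer matrix is nilpotent, which was studied for encrypted control in~\cite{SS}.

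Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the main theorem, the synthesis procedure, and the encrypted implementation. Section~\ref{sec:example} works through two examples, and Section~\ref{sec:conc} concludes. The proofs are collected in the appendices.

\section{Preliminary Material}\label{sec:prelim}
In Paillier's scheme, the public key $\kappa_p$ is a product of two large primes, and the plaintexts are the residues modulo $\kappa_p$. We write $\mathfrak{E}$ and $\mathfrak{D}$ for encryption and decryption. For ciphertexts $\check a,\check b$ and an integer $t$, let $\check a\oplus\check b:=\check a\check b\bmod\kappa_p^2$ and $\check a\triangle t:=\check a^{\,t\bmod\kappa_p}\bmod\kappa_p^2$.

\begin{proposition}[\cite{Paillier}]\label{prop:paillier}
For all ciphertexts $\check a,\check b$ and $t\in\mathbb{Z}$, $\mathfrak{D}(\check a\oplus\check b)\equiv\mathfrak{D}(\check a)+\mathfrak{D}(\check b)$ and $\mathfrak{D}(\check a\triangle t)\equiv t\,\mathfrak{D}(\check a)$ modulo $\kappa_p$. The scheme is semantically secure under the decisional composite residuosity assumption.
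\end{proposition}

The Euclidean norm and its induced norm are $\|\cdot\|$, the spectral radius is $\rho(\cdot)$, and entrywise rounding to a nearest integer is $\round{\cdot}$. Logarithms are natural. For a square matrix $\Phi$, let $\pdet(\Phi)$ be the modulus of the product of its nonzero eigenvalues, counted with algebraic multiplicity. The empty product is one.

A causal linear operator $\mathcal{G}$ acts on signals by $(\mathcal{G}d)[k]=\sum_{j=0}^k\mathcal{G}(k,j)d[j]$. For $\gamma\in(0,1)$, define
\begin{align*}
|\mathcal{G}|_{\max}&:=\sup_{k\geq j}\|\mathcal{G}(k,j)\|,\\
\|\mathcal{G}\|_\gamma&:=\sum_{i\geq0}\gamma^{-i}\sup_{j}\|\mathcal{G}(j+i,j)\|.
\end{align*}
Every $\ell_p$-induced norm, $1\leq p\leq\infty$, lies between these two. We prove upper bounds in the larger norm and, in the main theorem, lower bounds in the smaller one. The norm $\|\cdot\|_\gamma$ is complete and submultiplicative, so Neumann series can be used.

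Let $\mathcal{R}_\Phi$ be the operator $f\mapsto x$ defined by $x[k+1]=\Phi x[k]+f[k]$, $x[0]=0$. If $\rho(\Phi)<\gamma$, then $\|\mathcal{R}_\Phi\|_\gamma<\infty$. In that case, the identity $\mathcal{R}_{\Phi'}=(I-\mathcal{R}_\Phi(\Phi'-\Phi))^{-1}\mathcal{R}_\Phi$ gives
\begin{equation}\label{eq:resolvent}
\|\mathcal{R}_{\Phi'}-\mathcal{R}_\Phi\|_\gamma=O(\|\Phi'-\Phi\|)\quad\text{as }\Phi'\to\Phi.
\end{equation}

\section{Dynamic Controller Implementation}\label{sec:main}
The plant and the given controller are
\begin{align}
\mathcal{P}:&\ \begin{cases}x[k+1]=Ax[k]+Bu[k]+w[k],\\ y[k]=Cx[k]+v[k],\end{cases}\label{eq:plant}\\
\mathcal{C}:&\ \begin{cases}x_c[k+1]=A_cx_c[k]+B_cy[k],\\ u[k]=C_cx_c[k]+D_cy[k],\end{cases}\label{eq:ctrl}
\end{align}
with $x\in\mathbb{R}^{n_x}$, $u\in\mathbb{R}^{n_u}$, $y\in\mathbb{R}^{n_y}$, and $x_c\in\mathbb{R}^{n_c}$, $n_c\geq1$. Both start from rest at $k=0$. An initial plant state $x_0$ is modelled by $w[0]=x_0$, which only shifts time by one step. The closed-loop state matrix is
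\[
F:=\begin{bmatrix}A+BD_cC&BC_c\\B_cC&A_c\end{bmatrix}.
\]

\begin{assumption}\label{as:1}
$\rho(F)<1$, and $(A_c,B_c,C_c)$ is reachable and observable.
\end{assumption}

The condition $\rho(F)<1$ is equivalent to feasibility of the first two of the four inequalities in~\cite[Theorem~1]{MFS}. Minimality can always be arranged, since deleting hidden modes of a stabilizing controller affects neither stability nor the input-output map. Throughout, we fix $\gamma\in(0,1)$ larger than $\rho(F)$ and larger than the modulus of every eigenvalue of $A_c$ in the open unit disc.

\begin{definition}[Integer Controller]\label{def:int}
An integer controller of order $r$ is a system
\begin{equation}\label{eq:K}
\mathcal{K}:\ \begin{cases}\xi[k+1]=Z[k]\xi[k]+G[k]y[k],\quad \xi[0]=0,\\ u[k]=\sigma\,(H[k]\xi[k]+J[k]y[k]),\end{cases}
\end{equation}
where $\xi[k]\in\mathbb{R}^r$, $\sigma>0$, and $Z,G,H,J$ are bounded sequences of integer matrices.
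\end{definition}

The quantized resetting controller of~\cite{MFS} has this form after its state is rescaled, with $Z[k]=0$ and $G[k]=0$ once per period. Let $\GC$ and $\GK$ be the closed-loop operators from $d:=(w,v)$ to $(x,u)$ under $\mathcal{C}$ and $\mathcal{K}$. We call the loop \eqref{eq:plant},~\eqref{eq:K} \emph{stable with rate $\gamma$} if there is $M$ such that, for $d=0$, $\|(x,\xi)[k]\|\leq M\gamma^{k-t}\|(x,\xi)[t]\|$ for all $k\geq t$ and all states at time $t$. Define
\begin{equation}\label{eq:rstar}
r^*:=\begin{cases}n_c,&\pdet(A_c)\geq1,\\ n_c+1,&\pdet(A_c)<1.\end{cases}
\end{equation}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:1}, there exist $c,\varepsilon_0>0$, depending only on $\mathcal{P}$, $\mathcal{C}$, and $\gamma$, with the following properties.
\begin{enumerate}
\item For every $\varepsilon\in(0,1/2]$, there is a periodic integer controller $\mathcal{K}$ of order $r^*$ whose closed loop is stable with rate $\gamma$ and satisfies
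\[
\|\GK-\GC\|_\gamma\leq\varepsilon.
\]
Its entries and $1/\sigma$ have modulus at most $\varepsilon^{-c}$. Its period is at most $c\log(1/\varepsilon)$ if $A_c$ has no non-real eigenvalue on the unit circle, and at most $c/\varepsilon$ in general.
\item Every integer controller $\mathcal{K}$ of order less than $r^*$, periodic or not, satisfies
\begin{equation}\label{eq:floor}
|\GK-\GC|_{\max}\geq\varepsilon_0.
\end{equation}
\item Inequality~\eqref{eq:floor} also holds for every controller~\eqref{eq:K}, of any order and even with real matrices, such that $Z[t]=0$ and $G[t]=0$ for some $t\geq n_c$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:main}.\end{IEEEproof}

By part~1, any $\mathcal{H}_\infty$ or $\ell_1$ specification that $\mathcal{C}$ meets strictly is also met, in the corresponding induced norm, by an integer controller with at most one more state. Part~3 shows that the controllers of~\cite{MFS} cannot reproduce the original response, however they are redesigned and however rarely they reset. The next result shows that time variation is needed for part~1 in general, for example when the controller has a pole at $3/2$.

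\begin{proposition}\label{prop:lti}
Let Assumption~\ref{as:1} hold, and let $A_c$ have an eigenvalue of modulus at least one that is not an algebraic integer. Then $\|\GK-\GC\|_\gamma$ is bounded away from zero over all time-invariant integer controllers, of all orders, whose closed loop is stable with rate $\gamma$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{ap:lti}.\end{IEEEproof}

\subsection{Synthesis of Integer Controllers}
The design has a small parameter $\eta>0$ and a horizon $T$. We first perturb a matrix so that the $T$-th powers of its eigenvalues are separated relative to their size. This deals with repeated poles and Jordan blocks.

\begin{lemma}\label{le:sep}
Let $\Phi\in\mathbb{R}^{n\times n}$ be invertible. There exist $c,\eta_0>0$ such that, for all $\eta\in(0,\eta_0]$ and all integers $T\geq1$, there is a real matrix $\tilde\Phi=V\Lambda V^{-1}$, $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, with $\det\tilde\Phi=\det\Phi$,
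\[
\|\tilde\Phi-\Phi\|\leq c\eta,\quad\|V\|\leq\sqrt n,\quad\|V^{-1}\|\leq c\eta^{1-n},
\]
and such that the numbers $\mu_i:=\lambda_i^T$ satisfy
\begin{equation}\label{eq:sep}
|\mu_i-\mu_j|\geq\frac{\eta}{2}\max(|\mu_i|,|\mu_j|),\quad i\neq j.
\end{equation}
The $\lambda_i$ are within $c\eta$ of the respective eigenvalues of $\Phi$, and complex conjugation permutes the columns of $V$ as it permutes the $\lambda_i$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:sep}.\end{IEEEproof}

From now on,
\begin{equation}\label{eq:T}
T:=\lceil K\log(1/\eta)\rceil,\qquad T':=T\lceil1/(\eta T)\rceil.
\end{equation}
The remaining statements of this subsection hold for every sufficiently large constant $K$ and all sufficiently small $\eta$. We write $\poly$ for a quantity bounded by $\eta^{-c}$, where $c$ may depend on $K$ and the fixed data, but not on $\eta$ or on time.

The next lemma treats the poles that need no extra state.

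\begin{lemma}\label{le:square}
Let $\Phi\in\mathbb{R}^{n\times n}$ satisfy $\pdet(\Phi)\geq1$. There exist a real $\hat\Phi$ with $\|\hat\Phi-\Phi\|=O(\eta)$, integer $n\times n$ matrices $Z[k]$, and real invertible matrices $S[k]$ such that
\begin{equation}\label{eq:conj}
S[k+1]Z[k]=\hat\Phi S[k].
\end{equation}
The norms of $Z[k]$, $S[k]$, and $S[k]^{-1}$ are $\poly$. Both sequences have period $T'$. They have period $T$ if $\Phi$ has no non-real eigenvalue on the unit circle.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:square}.\end{IEEEproof}

For $n$ stable poles, we use $n+1$ scalar accumulators of different ages. Every $T$ steps, the oldest is discarded and a new one is started at zero. The state is read from the $n$ accumulators that have run for at least $T$ steps.

\begin{lemma}\label{le:spare}
Let $\Phi\in\mathbb{R}^{n\times n}$ be invertible with $\rho(\Phi)<\gamma$. On $\mathbb{R}^{n+1}$, let $Z[k]$ be the shift $(\xi_0,\dots,\xi_n)\mapsto(0,\xi_0,\dots,\xi_{n-1})$ if $T$ divides $k+1$, and the identity otherwise. There exist real $T$-periodic matrices $L[k]$ and $S[k]$, of norm $\poly$, such that the operator $\hat{\mathcal{R}}:f\mapsto\hat x$ given by
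\[
\xi[k+1]=Z[k]\xi[k]+L[k]f[k],\quad\hat x[k]=S[k]\xi[k],
\]
with $\xi[0]=0$, satisfies $\|\hat{\mathcal{R}}-\mathcal{R}_\Phi\|_\gamma=O(\eta)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:spare}.\end{IEEEproof}

\textbf{Controller Construction.}
\begin{enumerate}
\item Choose real coordinates in which $A_c=\diag(A_a,A_s)$. If $\pdet(A_c)\geq1$, the block $A_s$ is absent. Otherwise, $A_s$ contains exactly the eigenvalues with modulus in $(0,1)$, and $A_a$ may be absent. In both cases, $\pdet(A_a)\geq1$.
\item Obtain $(\hat A_a,Z_a,S_a)$ from Lemma~\ref{le:square} for $A_a$, and $(Z_s,L_s,S_s)$ from Lemma~\ref{le:spare} for $A_s$. Put $Z:=\diag(Z_a,Z_s)$, $S:=\diag(S_a,S_s)$, and $L[k]:=\diag(S_a[k+1]^{-1},L_s[k])$.
\item For a constant $b$, let $\beta:=\lceil\eta^{-b}\rceil$ and
\begin{equation}\label{eq:design}
\begin{aligned}
G[k]&:=\round{\beta L[k]B_c},&J&:=\round{\beta^2D_c},\\
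H[k]&:=\round{\beta C_cS[k]},&\sigma&:=\beta^{-2}.
\end{aligned}
\end{equation}
\end{enumerate}

\begin{theorem}\label{th:synth}
Let Assumption~\ref{as:1} hold. Fix $K$, and then $b$, sufficiently large. For all sufficiently small $\eta$, the constructed controller has order $r^*$, its entries and $1/\sigma$ are $\poly$, its closed loop is stable with rate $\gamma$, and $\|\GK-\GC\|_\gamma=O(\eta)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:synth}.\end{IEEEproof}

\subsection{Encrypted Implementation}
Take $\mathcal{K}$ and $c$ from part~1 of Theorem~\ref{th:main}, and let $\Delta>0$ be a quantization step. The sensor sends
\begin{equation}\label{eq:enc1}
\check y_j[k]:=\mathfrak{E}(\round{y_j[k]/\Delta}\bmod\kappa_p).
\end{equation}
The server stores $r^*$ ciphertexts, initially encryptions of zero. With all terms on the right evaluated at time $k$, it computes
\begin{align}
\check\xi_i[k+1]&=\Big(\bigoplus_j\check\xi_j\triangle Z_{ij}\Big)\oplus\Big(\bigoplus_j\check y_j\triangle G_{ij}\Big),\\
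\check u_i[k]&=\Big(\bigoplus_j\check\xi_j\triangle H_{ij}\Big)\oplus\Big(\bigoplus_j\check y_j\triangle J_{ij}\Big).
\end{align}
The actuator takes the representative $\tilde u_i[k]\in(-\kappa_p/2,\kappa_p/2)$ of $\mathfrak{D}(\check u_i[k])$ and applies
\begin{equation}\label{eq:enc2}
u_i[k]=\sigma\Delta\,\tilde u_i[k].
\end{equation}
The coefficients do not depend on the signals, and the server receives only the ciphertexts~\eqref{eq:enc1}. As observed in~\cite{KSH}, only the output has to fit in the plaintext space. The state may wrap around.

\begin{theorem}\label{th:enc}
Let Assumption~\ref{as:1} hold, $R>0$, $g:=\|\GC\|_\gamma+1$, $\Delta:=2\varepsilon R/\sqrt{n_y}$, and
\begin{equation}\label{eq:key}
\kappa_p>2g\sqrt{n_y}\,\varepsilon^{-c-1}.
\end{equation}
If $\sup_k\|d[k]\|\leq R$, then the plant~\eqref{eq:plant} in feedback with \eqref{eq:enc1}--\eqref{eq:enc2} satisfies
\[
\sup_{k\geq0}\|(x,u)[k]-(\GC d)[k]\|\leq(1+g)\varepsilon R.
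\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:enc}.\end{IEEEproof}

\begin{remark}
Condition~\eqref{eq:key} asks for $O(\log(1/\varepsilon))$ bits, and this order is optimal for the decoder~\eqref{eq:enc2}. Indeed, some sample $u_i[k]$ of the original loop is a nonzero linear function of $d$. It thus ranges over an interval of length proportional to $R$, whereas~\eqref{eq:enc2} takes only $\kappa_p$ values. Hence $\kappa_p=\Omega(1/\varepsilon)$ is necessary. We have not optimized $c$, which may be large. The key must also be long enough for security, and the server must hold one period of the public coefficients.
\end{remark}

For the undisturbed plant considered in~\cite{MFS}, convergence to a ball can be improved to exponential convergence to the origin. We use the familiar shrinking quantizer~\cite{BL,FK}.

\begin{corollary}\label{co:zoom}
Let Assumption~\ref{as:1} hold, $\alpha\in(\rho(F),1)$, and $R>0$. There is an implementation \eqref{eq:enc1}--\eqref{eq:enc2}, with $\Delta$ replaced by $\alpha^k\Delta$, a fixed key, and at most $r^*$ encrypted states, such that $\|x[k]\|=O(\alpha^kR)$ whenever $\|w[0]\|\leq R$ and all other disturbance samples vanish.
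\end{corollary}
\begin{IEEEproof}See Appendix~\ref{ap:enc}.\end{IEEEproof}

As a map from $y$ to $u$, this last implementation has an unbounded input scaling. It therefore lies outside Definition~\ref{def:int} and outside the scope of part~2 of Theorem~\ref{th:main}.

\section{Case Study of Two Controllers}\label{sec:example}
In both examples, all entries of $B_c$ and $C_c$ are one, $D_c=0$, and the plant is any plant that the controller stabilizes.

First, let $A_c=1/2$, so that $r^*=2$. With $s:=k\bmod T$, the accumulators of Lemma~\ref{le:spare} are
\[
\xi[k+1]=Z[k]\left(\xi[k]+\begin{bmatrix}2^{s+1}\\2^{T+s+1}\end{bmatrix}y[k]\right),
\]
and the output is
\[
u[k]=2^{-T-s}\xi_1[k]=\sum_{i=1}^{T+s}2^{1-i}y[k-i].
\]
This is an integer controller with $\sigma=2^{-2T}$. It differs from $\mathcal{C}$ by at most $2^{1-T}$ in every $\ell_p$-induced norm. A time-invariant FIR filter with the same $T$ exact taps stores $T$ ciphertexts instead of two. A controller that resets its whole state loses even the first tap once per period.

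Second, let $A_c=\diag(2,1/2)$. Now $\pdet(A_c)=1$, so no extra state is needed despite the stable pole. For $T\geq2$, rounding the characteristic polynomial $z^2-(2^T+2^{-T})z+1$ of the $T$-th power of $A_c$ gives $z^2-2^Tz+1$. Accordingly, $Z[k]$ is the identity except once per period, when it is
\[
\begin{bmatrix}0&1\\-1&2^T\end{bmatrix}.
\]
For $T=8$, the realized poles are approximately $1.999996$ and $0.500001$. If the pole $1/2$ is replaced by $0.49$, then $\pdet(A_c)=0.98$, and Theorem~\ref{th:main} shows that arbitrary accuracy requires three states.

\section{Conclusions and Future Work}\label{sec:conc}
We determined the least order of integer controllers that reproduce the closed-loop response of a minimal stabilizing linear controller to every accuracy. It exceeds the original order by at most one, and the product of the nonzero poles decides whether the extra state is needed. Under bounded disturbances, the resulting controller runs indefinitely over Paillier ciphertexts, with a plaintext length of optimal order in the accuracy. The best constant in that length, and the least number of ciphertexts when packing is allowed, are left open.

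\appendices

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
\emph{Part 1.} Theorem~\ref{th:synth} gives an error of at most $c_1\eta$ for $\eta\leq\eta_1$, with constants $c_1,\eta_1>0$. Take $\eta:=\min(\eta_1,\varepsilon/c_1)$. Since $\varepsilon\leq1/2$, every $\poly$ bound is at most $\varepsilon^{-c}$ for a suitable $c$. The bounds on the period follow from~\eqref{eq:T} and $T'\leq T+1/\eta$.

\emph{Parts 2 and 3.} Write $n:=n_c$. Let $\mathcal{K}$ have order $r$, and suppose that $|\GK-\GC|_{\max}\leq\varepsilon\leq1$. All constants in $O(\cdot)$, and all smallness conditions on $\varepsilon$ below, depend only on $\mathcal{P}$ and $\mathcal{C}$.

\emph{Step 1: The impulse responses are close at short delays.} Let $h(k,j)$ be the kernel of the controller $y\mapsto u$. For $w=0$, let $\mathcal{U}$ and $\mathcal{Y}$ be the closed-loop operators $v\mapsto u$ and $v\mapsto y=Cx+v$. Their kernels are within $O(\varepsilon)$ of the nominal ones, which are bounded. Since $\mathcal{Y}(j,j)=I$,
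\[
h(k,j)=\mathcal{U}(k,j)-\sum_{l=j+1}^kh(k,l)\mathcal{Y}(l,j).
\]
The same identity holds for the nominal loop. Induction on $k-j$ gives
\begin{equation}\label{eq:markov}
h(k,j)=C_cA_c^{k-j-1}B_c+O(\varepsilon),\quad1\leq k-j\leq2n.
\end{equation}

\emph{Step 2: Hankel factorization.} For $t\geq n$, let $\mathcal{O}_t$ have block rows $\sigma H[t+i]Z[t+i-1]\cdots Z[t]$, and let $\Gamma_t$ have block columns $Z[t-1]\cdots Z[t-j]G[t-j-1]$, where $0\leq i,j<n$ and empty products are the identity. The $(i,j)$ blocks of $\mathcal{O}_t\Gamma_t$ and $\mathcal{O}_{t+1}Z[t]\Gamma_t$ are $h(t+i,t-j-1)$ and $h(t+i+1,t-j-1)$. By~\eqref{eq:markov}, these matrices are within $O(\varepsilon)$ of $\mathcal{O}\Gamma$ and $\mathcal{O}A_c\Gamma$, where $\mathcal{O}$ and $\Gamma$ are the observability and reachability matrices of $\mathcal{C}$.

By minimality, the pseudoinverses satisfy $\mathcal{O}^\dagger\mathcal{O}=\Gamma\Gamma^\dagger=I_n$. Put $P_t:=\mathcal{O}^\dagger\mathcal{O}_t\in\mathbb{R}^{n\times r}$ and $Q_t:=\Gamma_t\Gamma^\dagger\in\mathbb{R}^{r\times n}$. Then
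\begin{equation}\label{eq:PQ}
P_tQ_t=I_n+O(\varepsilon),\quad P_{t+1}Z[t]Q_t=A_c+O(\varepsilon).
\end{equation}
For small $\varepsilon$, the matrix $P_tQ_t$ is invertible for all $t\geq n$, with inverse of norm at most two. If $Z[t]=0$ and $G[t]=0$, then $Q_{t+1}=0$, a contradiction. Integrality has not been used, so part~3 follows. Invertibility also gives $r\geq n$, which proves part~2 when $\pdet(A_c)\geq1$.

\emph{Step 3: Order $n$ is impossible if $\pdet(A_c)<1$.} Let $r=n$. Then $P_t^{-1}=Q_t(P_tQ_t)^{-1}$. This sequence is bounded in $t$, because $Z$ and $G$ are bounded. By~\eqref{eq:PQ},
\[
A_t:=P_{t+1}Z[t]P_t^{-1}=A_c+O(\varepsilon),
\]
and
\begin{equation}\label{eq:prod}
Z[k-1]\cdots Z[n]=P_k^{-1}A_{k-1}\cdots A_nP_n.
\end{equation}
Let $m\geq1$ be the number of nonzero eigenvalues of $A_c$. Denote by $X^{\wedge m}$ the matrix of $m\times m$ minors of $X$. This operation is multiplicative by the Cauchy--Binet formula, and the eigenvalues of $X^{\wedge m}$ are the products of $m$ eigenvalues of $X$ with distinct indices. Thus $A_c^{\wedge m}$ has one simple real eigenvalue $a$ with $|a|=\pdet(A_c)\in(0,1)$, and its other eigenvalues are zero.

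Choose coordinates $f=(f_1,f')$ in which $A_c^{\wedge m}=\diag(a,N)$ and $\|N\|\leq|a|/4$. This is possible because $N$, if present, is nilpotent. Use the norm $\max(|f_1|,\|f'\|)$. For small $\varepsilon$, every $A_t^{\wedge m}$ is within $\delta:=\min(|a|/4,(1-|a|)/2)$ of $A_c^{\wedge m}$ in the induced norm. It then has norm at most $|a|+\delta<1$, so
\[
(A_{k-1}\cdots A_n)^{\wedge m}\to0\quad\text{as }k\to\infty.
\]
These products are never zero. To see this, let $f_1\neq0$ and $\|f'\|\leq|f_1|$. The first coordinate of $A_t^{\wedge m}f$ has modulus at least $\frac34|a||f_1|$, and the remaining part has norm at most $\frac12|a||f_1|$. The set of such vectors $f$ is therefore invariant, and it does not contain zero.

By~\eqref{eq:prod} and the boundedness of $P_k^{-1}$, the matrices $(Z[k-1]\cdots Z[n])^{\wedge m}$ are nonzero and tend to zero. This is impossible, since their entries are integers.

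\section{Proof of Proposition~\ref{prop:lti}}\label{ap:lti}
Suppose that the error tends to zero along a sequence of such controllers, with state matrices $Z_i$ and closed-loop matrices $F_i$. Then $\rho(F_i)\leq\gamma$. Write $\chi_X$ for the characteristic polynomial of $X$. The transfer matrices $Y_i$ from $v$ to $y$ converge to the nominal one, $Y$, uniformly on $\{|z|>\gamma\}\cup\{\infty\}$. They satisfy
\[
\det Y_i=\chi_A\chi_{Z_i}/\chi_{F_i},\qquad\det Y=\chi_A\chi_{A_c}/\chi_F.
\]
These functions equal one at infinity, and their denominators do not vanish in $|z|>\gamma$.

Choose $\gamma'\in(\gamma,1)$ such that $\chi_A\chi_{A_c}$ has no root of modulus $\gamma'$. By Hurwitz's theorem, the roots of $\chi_{Z_i}$ in $|z|\geq\gamma'$ converge, with multiplicities, to those of $\chi_{A_c}$ in that region. In particular, their number and their moduli are bounded, and their product has modulus at most some $M$.

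Let $N_i$ be the number of nonzero roots of $\chi_{Z_i}$ in $|z|<\gamma'$. The product of all its nonzero roots is a nonzero integer, so $1\leq M(\gamma')^{N_i}$ and $N_i$ is bounded. After powers of $z$ are removed, the $\chi_{Z_i}$ are thus monic integer polynomials of bounded degree with bounded roots. There are finitely many such polynomials, so their roots form a finite set of algebraic integers. Each eigenvalue of $A_c$ of modulus at least one is a limit of points of this set and hence belongs to it. This contradicts the hypothesis.

\section{Proof of Lemma~\ref{le:sep}}\label{ap:sep}
Let $\Rot(\theta)$ be the planar rotation by $\theta$, and let $\eta\leq1$ be small. A fixed real similarity makes $\Phi$ block upper triangular, with diagonal blocks that are nonzero scalars or of the form $\varrho\Rot(\theta)$, $\varrho>0$, $\theta\in(0,\pi)$. We may take the blocks in order of nondecreasing eigenvalue modulus.

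Multiply the $l$-th diagonal block by $e^{l\eta}$. Then multiply all diagonal blocks by the common positive factor $1+O(\eta)$ that restores the determinant. For each rotation, one of $T\theta$ and $T\theta+\eta$ is at distance at least $\eta/2$ from $\pi\mathbb{Z}$. Replacing $\theta$ by $\theta+\eta/T$ if necessary, we obtain $|\sin T\theta|\geq\eta/4$. Transforming back defines $\tilde\Phi$. The matrix and its eigenvalues have moved by $O(\eta)$, uniformly in $T$.

Eigenvalue moduli of different blocks now differ by a factor of at least $e^\eta$. For such pairs, \eqref{eq:sep} follows from $1-e^{-\eta T}\geq\eta/2$. Within a rotation block, $|\mu_i-\bar\mu_i|=2|\mu_i||\sin T\theta|\geq\eta|\mu_i|/2$.

The gaps $|\lambda_i-\lambda_j|$ are also at least a constant multiple of $\eta$. Hence the spectral projectors $\prod_{j\neq i}(\tilde\Phi-\lambda_jI)/(\lambda_i-\lambda_j)$ have norm $O(\eta^{1-n})$. Take unit eigenvectors as the columns of $V$, real for real eigenvalues and conjugate for conjugate ones. Then $\|V\|\leq\sqrt n$. The $i$-th projector is the product of column $i$ of $V$ and row $i$ of $V^{-1}$, so that row has norm $O(\eta^{1-n})$.

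\section{Proof of Lemma~\ref{le:square}}\label{ap:square}
The conclusion is preserved by fixed real similarities and by direct sums. We split $\Phi$ according to its eigenvalues.

\emph{Eigenvalues of modulus zero or one.} Jordan blocks with eigenvalue $0$ or $\pm1$ are integer matrices. For them, take $S=I$ and $Z=\hat\Phi=\Phi$. A real Jordan block with non-real eigenvalues $e^{\pm\mathrm{i}\theta}$ is similar to $U\otimes\Rot(\theta)$, where $U$ is a Jordan block with eigenvalue one. Since $T'\geq1/\eta$, there is $\hat\theta\in(2\pi/T')\mathbb{Z}$ with $|\hat\theta-\theta|\leq\pi\eta$. Then
\[
\hat\Phi=U\otimes\Rot(\hat\theta),\quad Z=U\otimes I_2,\quad S[k]=I\otimes\Rot(k\hat\theta)
\]
have the required properties.

\emph{The other eigenvalues.} It remains to treat $\Phi$ with $|\det\Phi|\geq1$ and no eigenvalue of modulus zero or one. Order its eigenvalues by nonincreasing modulus. For $1\leq j<n$, the product of the first $j$ has modulus greater than one. This is clear if the $j$-th lies outside the unit circle. Otherwise all later ones lie inside, and the modulus of the product exceeds $|\det\Phi|$.

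Let $\mathcal{J}:=\{1,\dots,n\}$ if $|\det\Phi|>1$, and $\mathcal{J}:=\{1,\dots,n-1\}$ if $|\det\Phi|=1$. Apply Lemma~\ref{le:sep}, with the corresponding ordering. There is a constant $a>1$ such that $|\lambda_1\cdots\lambda_j|\geq a$ for all $j\in\mathcal{J}$ and all small $\eta$.

Round the coefficients of the real polynomial $p(z):=\prod_i(z-\mu_i)$ to obtain a monic $q\in\mathbb{Z}[z]$. If $|\det\Phi|=1$, the constant coefficient is $\pm1$ and does not change. We now bound the relative displacement of the roots, in the manner of Ostrowski~\cite{Ostrowski}. Put $\Psi(z):=\prod_l\max(|z|,|\mu_l|)$. For $j\in\mathcal{J}$, we have $\Psi(z)\geq|\mu_1\cdots\mu_j||z|^{n-j}\geq a^T|z|^{n-j}$. Therefore,
\begin{equation}\label{eq:r1}
|q(z)-p(z)|\leq\frac12\sum_{j\in\mathcal{J}}|z|^{n-j}\leq\frac n2a^{-T}\Psi(z).
\end{equation}
Let $\tau:=\eta^{n+1}$, with $\eta$ so small that $\tau\leq\eta/8$. By~\eqref{eq:sep}, the discs $|z-\mu_i|\leq\tau|\mu_i|$ are disjoint. On the boundary of the $i$-th disc, for every $l$,
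\[
|z-\mu_l|\geq\tau\max(|\mu_i|,|\mu_l|)\geq\frac\tau2\max(|z|,|\mu_l|),
\]
so $|p(z)|\geq(\tau/2)^n\Psi(z)$. If $K\log a>n(n+1)$ and $\eta$ is small, this exceeds the bound~\eqref{eq:r1}. By Rouch\'e's theorem, $q$ has exactly one root $\nu_i$ in the $i$-th disc. By uniqueness, conjugation permutes the $\nu_i$ as it permutes the $\lambda_i$.

Using the principal branch, define
\[
\hat\lambda_i:=\lambda_i(\nu_i/\mu_i)^{1/T},\qquad\hat\Phi:=V\diag(\hat\lambda_i)V^{-1}.
\]
The matrix $\hat\Phi$ is real, $\hat\lambda_i^T=\nu_i$, and $\|\hat\Phi-\tilde\Phi\|=O(\tau\eta^{1-n})=O(\eta^2)$.

Let $W_{ij}:=\nu_j^{i-1}$, and let $\Xi$ be the integer companion matrix of $q$, so that $\Xi W=W\diag(\nu_j)$. Conjugation permutes the columns of $V$ and $W$ in the same way, so $S_0:=VW^{-1}$ is real. Moreover,
\[
S_0\Xi=V\diag(\nu_j)W^{-1}=\hat\Phi^TS_0,
\]
where the superscript $T$ is a power. Set $S[k]:=\hat\Phi^{k\bmod T}S_0$. Set $Z[k]:=\Xi$ if $T$ divides $k+1$, and $Z[k]:=I$ otherwise. Then~\eqref{eq:conj} holds.

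Finally, $|\nu_i|^{\pm1}$ and $\|\hat\Phi^{\pm s}\|$, $0\leq s\leq T$, are at most $e^{O(T)}$, which is $\poly$. Also $|\nu_i-\nu_j|\geq(\eta/4)|\mu_i|$ for $i\neq j$. The Vandermonde determinant and Cramer's rule show that $\|W^{-1}\|$ is $\poly$. Hence so are $\|\Xi\|$ and $\|S[k]^{\pm1}\|$.

\section{Proof of Lemma~\ref{le:spare}}\label{ap:spare}
Apply Lemma~\ref{le:sep}, and fix $\rho_1\in(\rho(\Phi),\gamma)$. For small $\eta$, all $|\lambda_j|\leq\rho_1$. The row vector $\ell:=(1,\dots,1)V^{-1}$ is real and has norm $O(\eta^{1-n})$.

Write $s:=k\bmod T$. Let $L'[k]$ have rows $\ell\tilde\Phi^{-s-iT-1}$, $i=0,\dots,n$, and set $L[k]:=Z[k]L'[k]$. Let $\tilde x:=\mathcal{R}_{\tilde\Phi}f$, and extend all signals by zero to negative times. With $t_i:=k-s-iT$, induction on $k$ gives
\begin{align}
\xi_i[k]&=\sum_{j=t_i}^{k-1}\ell\tilde\Phi^{t_i-j-1}f[j]\nonumber\\
&=\ell\tilde\Phi^{-iT}\tilde\Phi^{-s}\tilde x[k]-\ell\tilde x[t_i].\label{eq:acc}
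\end{align}
The rows $\ell\tilde\Phi^{-iT}$, $i=1,\dots,n$, form the real matrix $\Theta V^{-1}$, where $\Theta_{ij}:=\mu_j^{-i}$. The polynomial
\[
p_j(z):=\mu_jz\prod_{l\neq j}\frac{\mu_j}{\mu_l-\mu_j}(\mu_lz-1)
\]
equals one at $1/\mu_j$ and vanishes at zero and at every other $1/\mu_l$. Thus $\Theta$ is invertible, and $(\Theta^{-1})_{ji}$ is the coefficient of $z^i$ in $p_j$. From~\eqref{eq:sep} and $|\mu_l|\leq\rho_1^T$,
\begin{equation}\label{eq:vander}
|(\Theta^{-1})_{ji}|\leq(4/\eta)^{n-1}\rho_1^{iT}.
\end{equation}
Define the real matrix $S[k]:=[\,0\ \ \tilde\Phi^sV\Theta^{-1}]$, whose zero column ignores $\xi_0$. Both $L[k]$ and $S[k]$ have norm $\poly$. With $e_i$ the $i$-th unit vector, \eqref{eq:acc} yields
\[
\hat x[k]=\tilde x[k]-\sum_{i=1}^nV\Lambda^s\Theta^{-1}e_i\,\ell\,\tilde x[k-s-iT].
\]
Hence $\hat{\mathcal{R}}=(I-\mathcal{D})\mathcal{R}_{\tilde\Phi}$, where the kernel of $\mathcal{D}$ vanishes at delays below $T$. By~\eqref{eq:vander}, it has norm $O(\eta^{2-2n}\rho_1^l)$ at delay $l$. Therefore,
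\[
\|\mathcal{D}\|_\gamma=O\big(\eta^{2-2n}(\rho_1/\gamma)^T\big),
\]
which is $O(\eta)$ if $K\log(\gamma/\rho_1)\geq2n-1$. Together with~\eqref{eq:resolvent}, this proves the lemma.

\section{Proof of Theorem~\ref{th:synth}}\label{ap:synth}
The order and the $\poly$ bounds follow from the construction. Partition $B_c$ and $C_c$ conformably with $A_c$, and let $n_s$ be the size of $A_s$. For $\zeta:=\xi/\beta=(\zeta_a,\zeta_s)$, the choice~\eqref{eq:design} gives
\begin{align*}
\zeta[k+1]&=Z[k]\zeta[k]+(L[k]B_c+E_1[k])y[k],\\
u[k]&=(C_cS[k]+E_2[k])\zeta[k]+(D_c+E_3)y[k],
\end{align*}
where the rounding errors $E_i$ have norm $O(1/\beta)$.

\emph{The first block.} Put $x_a[k]:=S_a[k]\zeta_a[k]$. By~\eqref{eq:conj},
\[
x_a[k+1]=\hat A_ax_a[k]+\hat B_a[k]y[k],
\]
and this block contributes $\hat C_a[k]x_a[k]$ to $u[k]$. Since $\|S_a^{\pm1}\|$ is $\poly$, the matrices $\hat B_a[k]$ and $\hat C_a[k]$ are within $\poly/\beta$ of $B_a$ and $C_a$.

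\emph{The second block.} Without rounding, this block contributes $C_s\hat{\mathcal{R}}B_sy$ to $u$. Products of consecutive matrices $Z_s[k]$ have norm at most one, and vanish once they have $(n_s+1)T$ factors. Rounding therefore changes this operator, in the norm $\|\cdot\|_\gamma$, by at most
\[
(n_s+1)T\,\gamma^{-(n_s+1)T}\,\poly/\beta.
\]
By~\eqref{eq:T}, this is again $\poly/\beta$. None of these $\poly$ bounds depends on $b$, so we can fix $b$ such that all the terms $\poly/\beta$ are at most $\eta$. Introduce the auxiliary signal $x_s:=\mathcal{R}_{A_s}B_sy$. By Lemma~\ref{le:spare}, the second block contributes $C_sx_s+\mathcal{D}_0y$ to $u$, with $\|\mathcal{D}_0\|_\gamma=O(\eta)$.

\emph{The closed loop.} Let $z:=(x,x_a,x_s)$ and substitute $y=Cx+v$. We obtain
\begin{align}
z[k+1]&=Fz[k]+B_dd[k]+(\mathcal{D}_1z+\mathcal{D}_2d)[k],\label{eq:cl}\\
u&=[\,D_cC\ \ C_c\,]z+D_cv+\mathcal{D}_3z+\mathcal{D}_4d,\nonumber
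\end{align}
where $B_d:=\left[\begin{smallmatrix}I&BD_c\\0&B_c\end{smallmatrix}\right]$ and the causal operators $\mathcal{D}_i$ satisfy $\|\mathcal{D}_i\|_\gamma=O(\eta)$. The original loop is the case $\mathcal{D}_i=0$. Since $\rho(F)<\gamma$, we have $\|\mathcal{R}_F\mathcal{D}_1\|_\gamma\leq1/2$ for small $\eta$. Thus
\[
z=(I-\mathcal{R}_F\mathcal{D}_1)^{-1}\mathcal{R}_F(B_d+\mathcal{D}_2)d,
\]
and this operator is within $O(\eta)$ of $\mathcal{R}_FB_d$. Substitution in the expression for $u$ gives $\|\GK-\GC\|_\gamma=O(\eta)$.

\emph{Stability.} Here $\eta$ is fixed, and constants may depend on it. Let $d=0$ and take any state at time $t$. By periodicity, we may assume $t\geq1$. Set all signals to zero before $t$. Split $\zeta_s$ into its response to $y$ and its free response, which vanishes after $(n_s+1)T$ steps. Then~\eqref{eq:cl} holds with an additional input. It consists of an impulse at time $t-1$ that sets $x[t]$ and $x_a[t]$, and of the effect on the plant of the free response of $\zeta_s$.

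This input has bounded duration and size $O(\|(x,\xi)[t]\|)$. Since $(I-\mathcal{R}_F\mathcal{D}_1)^{-1}\mathcal{R}_F$ has finite norm $\|\cdot\|_\gamma$, we get $\|z[k]\|=O(\gamma^{k-t}\|(x,\xi)[t]\|)$. The same bound holds for $\zeta_a=S_a^{-1}x_a$. It also holds for $\zeta_s$, whose forced part is a uniformly bounded linear function of the last $(n_s+1)T$ measurements.

\section{Proofs of Theorem~\ref{th:enc} and Corollary~\ref{co:zoom}}\label{ap:enc}
First consider the loop without encryption, in which $\mathcal{K}$ receives $\Delta\round{y/\Delta}=y+\vartheta$. The quantization error satisfies $\|\vartheta[k]\|\leq\sqrt{n_y}\,\Delta/2=\varepsilon R$. It acts as additional measurement noise, so $(x,u)=\GK(w,v+\vartheta)$ and
\[
(x,u)-\GC d=(\GK-\GC)d+\GK(0,\vartheta).
\]
Since $\|\GK\|_\gamma\leq g$, the right-hand side has norm at most $(1+g)\varepsilon R$ at every time. Also $\|u[k]\|\leq2gR$.

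In this loop, $\xi[k]/\Delta$ and $u[k]/(\sigma\Delta)$ are integer vectors. By~\eqref{eq:key},
\begin{equation}\label{eq:range}
|u_i[k]|/(\sigma\Delta)\leq g\sqrt{n_y}\,\varepsilon^{-c-1}<\kappa_p/2.
\end{equation}
We claim that the encrypted loop has the same plant state, and that $\mathfrak{D}(\check\xi[k])\equiv\xi[k]/\Delta$ modulo $\kappa_p$. Both statements hold at $k=0$. If they hold at time $k$, then the quantized measurements agree. Proposition~\ref{prop:paillier} gives the congruence at time $k+1$, as well as $\mathfrak{D}(\check u[k])\equiv u[k]/(\sigma\Delta)$. By~\eqref{eq:range}, the actuator applies exactly $u[k]$, so the plant states agree at time $k+1$. This proves the theorem.

For the corollary, consider the plant $(A/\alpha,B/\alpha,C)$ and the controller $(A_c/\alpha,B_c/\alpha,C_c,D_c)$. Their closed-loop matrix is $F/\alpha$, and they satisfy Assumption~\ref{as:1}. Apply Theorem~\ref{th:enc} to this pair, with an admissible $\gamma$, with $\varepsilon=1/2$, and with disturbance bound $R/\alpha$. The order is at most $r^*$ because $\pdet(A_c/\alpha)\geq\pdet(A_c)$. Now connect this implementation to the original plant using the step $\alpha^k\Delta$. The signals $\alpha^{-k}x[k]$, $\alpha^{-k}y[k]$, and $\alpha^{-k}u[k]$ obey the scaled loop with step $\Delta$ and the single disturbance sample $w[0]/\alpha$. Hence $\alpha^{-k}\|x[k]\|=O(R)$.

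\end{document}
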